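# The approximation threshold of Generalized Order-Value Optimization with affine losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the global minimization, over a polytope, of a criterion that depends only on the empirical distribution of finitely many affine losses. We determine the best polynomial-time guarantee for every computable criterion that satisfies two continuity conditions. The guarantee is the Schur envelope of the criterion. It is attained up to any fixed error, and going below it is NP-hard at every rational loss distribution. Hence, if P ≠ NP, such a criterion has an additive approximation scheme for bounded losses exactly when it is Schur-convex. For nonnegative weighted order statistics, the optimal error and the optimal ratio have closed forms. In particular, no polynomial-time method improves on the guarantee that Conditional Value-at-Risk provides for Value-at-Risk. At confidence levels above one half, this holds even for long-only portfolios with a budget constraint alone. For unconstrained linear fitting with a Lipschitz loss of bounded variation, we find a different threshold, which is approached by Semidefinite Programming.

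## 1 Introduction

In a Generalized Order-Value Optimization (GOVO) problem, a decision $x$ produces losses $f_1(x),\dots,f_m(x)$, and its cost is computed after these losses have been sorted. The class was defined by Martínez [16], following earlier work on particular cases [2, 3]. It contains Value-at-Risk (VaR), Conditional Value-at-Risk (CVaR), Low Order-Value Optimization (LOVO), trimmed means and the Gini coefficient.

The general algorithms of [16] seek stationary points. The reformulations given there suggest that the global problems differ greatly: with affine losses on a polytope, CVaR yields a linear program, whereas VaR yields a bilevel one. We ask which GOVO problems can be solved globally, and how much can be achieved for the others.

To state the answer, write $F(x)=(f_1(x),\dots,f_m(x))$ and consider

$$\text{Minimize } \rho(F(x)) \quad\text{subject to}\quad x\in\Omega. \tag{1}$$

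Here $\Omega\subset\mathbb R^n$ is a nonempty polytope, the losses are affine and take values in $[0,1]$ on $\Omega$, and $\rho$ depends only on their empirical distribution. The criterion $\rho$ is fixed. The input consists of $F$ and the inequalities defining $\Omega$, with rational coefficients. We define the *Schur envelope* of $\rho$ by

$$\hat\rho(Y)=\sup\{\rho(DY') \mid Y' \text{ has the distribution of } Y,\ D \text{ is doubly stochastic}\}. \tag{2}$$

Thus $\hat\rho(Y)$ is the worst cost obtainable by averaging the losses in $Y$.

Suppose that $\rho$ is computable, uniformly continuous in the maximum norm, and lower semicontinuous under convergence of distributions. We prove two matching statements.

1. For every fixed $\varepsilon>0$, one can find in polynomial time a point $\bar x\in\Omega$ with $\rho(F(\bar x))\le\hat\rho(F(x))+\varepsilon$ for all $x\in\Omega$.
2. For every rational $Y$ and every $c<\hat\rho(Y)$, it is NP-hard to distinguish instances in which some feasible point has the loss distribution of $Y$ from instances in which every feasible point costs more than $c$.

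The second statement holds for each distribution separately. It therefore determines the optimal additive error and, for monotone homogeneous criteria, the optimal approximation ratio. It also shows that, if P ≠ NP, arbitrarily small error is attainable exactly when averaging the losses never increases the cost.

NP-hardness of exact VaR optimization was proved in [5]. Strong inapproximability results are known for feasible subsystems of linear systems [4, 10] and for norm maximization on polytopes [6]. In another direction, CVaR is known to be the best upper bound for VaR within certain classes of convex bounds [14, 18]. Our result compares it with all polynomial-time algorithms. We know of no earlier determination of the threshold for general criteria.

Our tools come from several sources. Linear encodings of Label Cover go back to [4], and tests by random linear forms are used in [7, 11]. The algorithms of Section 3 use the doubly stochastic formulation of dominance [13] and an enumeration from [8]. The algorithm of Section 6 is modeled on the relaxation of [20], whose optimality for constraint satisfaction was proved under the Unique Games Conjecture. Our lower bounds do not use that conjecture.

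Section 2 fixes the assumptions and gives examples. Sections 3 and 4 contain the algorithms and the lower bounds. Section 5 treats weighted order statistics and VaR. Unconstrained fitting is the subject of Section 6, and Section 7 closes the paper.

## 2 Definitions and examples

We allow each scenario to carry a fixed number $d$ of losses. A *profile* is a matrix $Y\in[0,1]^{m\times d}$, where $m$ is arbitrary. Its *distribution* is that of a uniformly chosen row. A *criterion* is a real function of profiles that depends only on their distribution. For $d=1$, it is a function of the sorted entries that does not change when all entries are repeated equally often. In (1), $F(x)$ is a profile for every $x\in\Omega$.

Clearly $\hat\rho\ge\rho$. We call $\rho$ *Schur-convex* if $\hat\rho=\rho$. We write $\|\cdot\|_\infty$ for the largest absolute entry, and $W_1,W_2$ for the Wasserstein distances between distributions.

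**Assumption A1.** For each $\varepsilon>0$ there is $\delta>0$, independent of $m$, such that $\|Y-Y'\|_\infty\le\delta$ implies $|\rho(Y)-\rho(Y')|\le\varepsilon$. For fixed $\varepsilon$, the criterion can be evaluated at rational profiles within $\varepsilon$ in polynomial time.

**Assumption A2.** If $W_1(Y^k,Y)\to0$, then $\liminf_k\rho(Y^k)\ge\rho(Y)$.

The additive algorithm uses A1, and the lower bound uses A2.

### 2.1 Examples

1. **Weighted order statistics**

   A *distortion* is a nondecreasing left-continuous function $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. If $y_{[1]}\ge\dots\ge y_{[m]}$ are the entries of $y$, set

   $$\rho_g(y)=\sum_{j=1}^m\Big[g\Big(\frac jm\Big)-g\Big(\frac{j-1}m\Big)\Big]y_{[j]}. \tag{3}$$

   For $y\ge0$, summation by parts gives

   $$\rho_g(y)=\int_0^\infty g\big(\#\{i\mid y_i>s\}/m\big)\,ds. \tag{4}$$

   When $\rho_g$ is the objective, we assume that the numbers $g(j/m)$ are rational and computable in polynomial time. Then A1 holds, since $\rho_g$ is 1-Lipschitz in the maximum norm. If $W_1(y^k,y)\to0$, the arguments of $g$ in (4) converge for all but finitely many $s$. Since $g$ is lower semicontinuous, Fatou's lemma gives A2.

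2. **Value-at-Risk and Conditional Value-at-Risk**

   Fix a rational tail fraction $\beta\in(0,1)$. The indicator of $(\beta,1]$ gives $\mathrm{VaR}_\beta(y)=y_{[\lfloor\beta m\rfloor+1]}$. The distortion $\min\{1,u/\beta\}$ gives $\mathrm{CVaR}_\beta$, the mean of the largest fraction $\beta$ of the losses.

3. **Low Order-Value functions and trimmed means**

   The distortion $(u-\beta)_+/(1-\beta)$ averages the losses after the largest fraction $\beta$ has been removed. This is the normalized LOVO objective. For $\beta<1/2$, removing a fraction $\beta$ at both ends corresponds to $\min\{1,(u-\beta)_+/(1-2\beta)\}$.

4. **Gini coefficient**

   For incomes $a+y_i$, with $a>0$ fixed and rational, take $\rho(y)=\sum_{i,j}|y_i-y_j|/(2m^2(a+\bar y))$, where $\bar y$ is the mean. Both assumptions hold. The numerator is convex and symmetric, and averaging preserves $\bar y$, so $\rho$ is Schur-convex. Sums, products and minima of nonnegative Schur-convex criteria are again Schur-convex, although they need not be convex.

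5. **Best of several alternatives**

   Let $\rho(Y)=\frac1m\sum_i\min_jY_{ij}$, which is the form taken by clustering objectives. Both assumptions hold. The envelope is the smallest column mean: this number bounds $\rho(DY)$, with equality when all entries of $D$ equal $1/m$.

## 3 Basic algorithms

The first algorithm guesses the distribution of a good solution. The unknown assignment of losses to scenarios is relaxed to a doubly stochastic matrix.

**Algorithm 3.1**

Let $\delta>0$ be the reciprocal of an integer.

**Step 1.** List the matrices $Q\in\{0,\delta,\dots,1\}^{m\times d}$, keeping one for each distribution.

**Step 2.** For each $Q$, use Linear Programming to find, if they exist, $x\in\Omega$ and a doubly stochastic $D$ such that $\|F(x)-DQ\|_\infty\le\delta$.

**Step 3.** Evaluate $\rho(F(x))$ at the points found, and return the best one.

**Theorem 3.1** *Assume A1 and fix $\varepsilon>0$. For a suitable constant $\delta$, Algorithm 3.1 runs in polynomial time and returns $\bar x\in\Omega$ such that*

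$$\rho(F(\bar x))\le\hat\rho(F(x^*))+\varepsilon\quad\text{for all }x^*\in\Omega .$$

*Proof.* Choose $\delta$ so that perturbations of size $2\delta$ change $\rho$ by at most $\varepsilon/2$. The list has at most $(m+1)^{(1+1/\delta)^d}$ members.

Given $x^*$, some listed $Q$ is within $\delta$ of a row permutation $Y'$ of $F(x^*)$. The linear program for this $Q$ is feasible, as shown by $x^*$ and the inverse permutation. Its computed solution $(x,D)$ satisfies $\|F(x)-DY'\|_\infty\le2\delta$. Hence

$$\rho(F(x))\le\rho(DY')+\varepsilon/2\le\hat\rho(F(x^*))+\varepsilon/2 .$$

Evaluating within $\varepsilon/4$ in Step 3 loses at most another $\varepsilon/2$. □

For relative errors we allow nonnegative losses of any size.

**Assumption A3.** We have $d=1$, and $\rho$ is defined on all nonnegative vectors. It is nonnegative, nondecreasing and positively homogeneous. For each fixed $\theta>1$, a number in $[\rho(y),\theta\rho(y)]$ can be computed in polynomial time from a rational $y$.

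Let $S_k(y)$ be the sum of the $k$ largest entries of $y$. The identity $S_k(y)=\min_\xi\{k\xi+\sum_i(y_i-\xi)_+\}$ expresses upper bounds on $S_k$ by linear constraints [16, 21].

**Algorithm 3.2**

Let $\theta>1$ be rational, $\ell=\lfloor\log_\theta m\rfloor$, and $k_i=\lceil\theta^i\rceil$ for $i=0,\dots,\ell$.

**Step 1.** For each integer sequence $0\le e_0\le\dots\le e_\ell\le\ell+1$, solve

$$\text{Minimize } s\quad\text{subject to}\quad x\in\Omega,\quad S_{k_i}(F(x))\le s\,\theta^{e_i},\ \ i=0,\dots,\ell .$$

**Step 2.** Evaluate $\rho(F(x))$ within a factor $\theta$ at these solutions, and return the best one.

**Theorem 3.2** *Assume A3, and let $F\ge0$ on $\Omega$. For fixed $\theta$, Algorithm 3.2 runs in polynomial time and returns $\bar x\in\Omega$ such that $\rho(F(\bar x))\le\theta^3\hat\rho(F(x^*))$ for all $x^*\in\Omega$.*

*Proof.* There are at most $4^{\ell+1}$ sequences, which is polynomial in $m$. Put $y=F(x^*)$. If $y=0$, every linear program returns zero losses.

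Otherwise, consider the sequence $e_i=\lceil\log_\theta(S_{k_i}(y)/S_1(y))\rceil$. Its optimal $s$ is at most $S_1(y)$. The resulting losses $z$ therefore satisfy $S_{k_i}(z)\le\theta S_{k_i}(y)$ for all $i$. Every $k\le m$ lies in some interval $[k_i,\theta k_i]$, and then

$$S_k(z)\le\frac{k}{k_i}S_{k_i}(z)\le\theta^2S_k(y).$$

By the characterization of weak majorization [15], these inequalities imply $z\le\theta^2Dy$ for a doubly stochastic $D$. Thus $\rho(z)\le\theta^2\hat\rho(y)$. Step 2 loses at most one more factor $\theta$. □

## 4 Lower bounds

A *Label Cover* instance consists of a bipartite graph $(\mathcal U,\mathcal V,E)$ without isolated vertices, label sets $\Sigma$ and $\Gamma$ for its two sides, and maps $\pi_e:\Sigma\to\Gamma$. A labeling satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to the label of $v$.

We use the following theorem of Moshkovitz and Raz [17]. For each fixed $\zeta>0$, there is a polynomial-time reduction from 3SAT formulas of size $s$ to Label Cover instances of size $s^{1+o(1)}$, with label sets bounded in terms of $\zeta$. Satisfiable formulas give *complete* instances, in which some labeling satisfies all edges. Unsatisfiable formulas give *$\zeta$-sound* instances, in which no labeling satisfies more than a fraction $\zeta$ of the edges.

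Given an instance, introduce variables $p_{ua}$ and $q_{vb}$, for $a\in\Sigma$ and $b\in\Gamma$, and the equations

$$\sum_ap_{ua}=1,\qquad\sum_bq_{vb}=1,\qquad\sum_{a\in\pi_e^{-1}(b)}p_{ua}=q_{vb}\quad(e=(u,v)\in E,\ b\in\Gamma). \tag{5}$$

We abbreviate (5) as $h(p,q)=0$.

Fix a rational profile $Y$ with $r$ rows and a rational doubly stochastic matrix $D$. Let $Z=DY$, and let $N$ be a common denominator of the entries of $D$. Write $[N]=\{1,\dots,N\}$. For each $j\in[r]$, form a list $\phi_j(1),\dots,\phi_j(N)$ in which the $k$-th row of $Y$ is entered $ND_{jk}$ times. The mean of this list is $Z_j$. Since the columns of $D$ sum to one, the $r$ lists together have the distribution of $Y$.

The scenarios are the triples $(e,j,\omega)\in E\times[r]\times[N]^\Sigma$. Their losses are

$$f_{e,j,\omega}(p,q)=\sum_{a\in\Sigma}p_{ua}\,\phi_j(\omega_a),\qquad e=(u,v). \tag{6}$$

The number of scenarios is $O(|E|)$.

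**Lemma 4.1** *Let $0<\tau<1$ and $\zeta<\tau^2/4$.*

*(i) For a complete instance, (5) has a nonnegative solution at which the losses (6) have the distribution of $Y$.*

*(ii) For a $\zeta$-sound instance, let $(p,q)\ge0$ satisfy $\|h(p,q)\|_\infty\le\tau/2$. Then, for all edges $e$ except a fraction at most $\tau$, and for all $j$,*

$$\mathbb E_\omega\|f_{e,j,\omega}(p,q)-Z_j\|_2^2\le d\tau .$$

*Proof.* For (i), take the indicator vectors of a labeling that satisfies all edges. If $u$ has label $a$, then (6) equals $\phi_j(\omega_a)$. For uniform $(j,\omega)$, this has the distribution of $Y$.

For (ii), call $u$ *concentrated* if $p_{ua}\ge\tau$ for some $a$, and give it such a label. Give each $v$ a uniformly random label from $B_v=\{b\mid q_{vb}\ge\tau/2\}$, when this set is nonempty. Label the remaining vertices arbitrarily. Since $\sum_bq_{vb}\le2$, we have $|B_v|\le4/\tau$.

If $e=(u,v)$ and $u$ is concentrated with label $a$, then $q_{v,\pi_e(a)}\ge\tau-\tau/2$. So $e$ is satisfied with probability at least $\tau/4$. By soundness, these edges form a fraction at most $4\zeta/\tau<\tau$.

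For any other edge, put $s=\sum_ap_{ua}$, so that $|s-1|\le\tau/2$. The mean of (6) over $\omega$ is $sZ_j$. Thus the squared bias of each coordinate is at most $\tau^2/4$. The entries $\omega_a$ are independent, so each coordinate has variance at most

$$\frac14\sum_ap_{ua}^2\le\frac{\tau s}{4}\le\frac\tau2 .$$

Adding these bounds over the $d$ coordinates proves (ii). □

**Theorem 4.1** *Assume A2. Fix a rational profile $Y$ and a number $c<\hat\rho(Y)$. It is NP-hard to distinguish between the following instances of (1):*

*(a) for some $x\in\Omega$, the profile $F(x)$ has the distribution of $Y$;*

*(b) $\rho(F(x))>c$ for every $x\in\Omega$.*

*Under the Exponential Time Hypothesis, no algorithm distinguishes them in time $2^{(n+m)^{1-\eta}}$ times a polynomial in the input size, for any fixed $\eta>0$.*

*Proof.* Replace $Y$ by a profile with the same distribution for which $\rho(DY)>c$ for some doubly stochastic $D$. By Birkhoff's theorem, rational doubly stochastic matrices are dense. By A2, we may therefore take $D$ rational. Put $Z=DY$.

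Again by A2, there is $\delta>0$ such that $W_1(Z',Z)\le\delta$ implies $\rho(Z')>c$. Choose $\tau\in(0,1)$ with $\tau+\sqrt{d\tau}\le\delta$, and take $\zeta<\tau^2/4$.

Let $\Omega$ be the set of nonnegative solutions of (5), and let $F$ be given by (6). On $\Omega$, every row of $F$ is a convex combination of rows of $Y$, so $F(x)$ is a profile. Emptiness of $\Omega$ can be detected in polynomial time. If it is empty, the formula is unsatisfiable, and we output instead an instance with constant profile $Z$.

A complete instance satisfies (a) by Lemma 4.1(i). For a sound instance and any $x\in\Omega$, couple the row indexed by $(e,j,\omega)$ with $Z_j$. Measuring distances between rows in the maximum norm, Lemma 4.1(ii) gives

$$W_1(F(x),Z)\le\tau+\sqrt{d\tau}\le\delta .$$

Hence (b) holds.

Finally, $n+m=s^{1+o(1)}$. An algorithm with the stated running time would decide formulas of size $s$ in time $2^{s^{1-\eta+o(1)}}$. This contradicts the Exponential Time Hypothesis, by the sparsification lemma [12]. □

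Define

$$\Delta(\rho)=\sup_Y\,[\hat\rho(Y)-\rho(Y)],\qquad R(\rho)=\inf\{R\ge1\mid\hat\rho\le R\rho\},$$

where the infimum of the empty set is $\infty$.

**Theorem 4.2** *Suppose that P ≠ NP and that A2 holds.*

*(i) Under A1, problem (1) can be solved in polynomial time with any fixed additive error greater than $\Delta(\rho)$, and with none smaller than $\Delta(\rho)$. In particular, every positive error is attainable if and only if $\rho$ is Schur-convex.*

*(ii) Under A3, for nonnegative affine losses, every fixed approximation ratio greater than $R(\rho)$ is attainable in polynomial time, and none smaller than $R(\rho)$ is.*

*Proof.* The positive statements follow from Theorems 3.1 and 3.2.

Let $\varepsilon<\Delta(\rho)$. There are $Y$ and $D$ with $\rho(DY)>\rho(Y)+\varepsilon$, and by A1 we may take $Y$ rational. Choose $c$ strictly between these two numbers. An algorithm with error $\varepsilon$, followed by a sufficiently accurate evaluation, would distinguish the cases of Theorem 4.1.

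Let $1\le R<R(\rho)$. By homogeneity, there are $y\in[0,1/2]^r$ and $D$ with $\rho(Dy)>R\rho(y)$. For small $\eta>0$, choose a rational $y'$ with $y\le y'\le(1+\eta)y$. Then

$$\rho(Dy')\ge\rho(Dy)>R(1+\eta)\rho(y)\ge R\rho(y').$$

Apply Theorem 4.1 to $y'$, with $c$ strictly between $R\rho(y')$ and $\rho(Dy')$. □

**Remarks.** The candidate points of Algorithms 3.1 and 3.2 are computed without using $\rho$. For a given precision parameter, one list serves all criteria.

Assumption A2 cannot simply be dropped. The criterion $\min_iy_i$ violates it. Its envelope is the mean, yet it can be minimized exactly by solving $m$ linear programs.

## 5 Weighted order statistics and Value-at-Risk

Let $g^*$ be the least concave majorant of a distortion $g$. It is nondecreasing, with $g^*(0)=0$ and $g^*(1)=1$. The identity that opens the next theorem is of a kind familiar in risk theory; see [19]. We include a proof for completeness.

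**Theorem 5.1** *For every distortion $g$, we have $\hat\rho_g=\rho_{g^*}$. Moreover,*

$$\Delta(\rho_g)=\sup_{0<u\le1}[g^*(u)-g(u)],\qquad R(\rho_g)=\sup_{0<u\le1}\frac{g^*(u)}{g(u)} .$$

*One linear program attains the error $\Delta(\rho_g)$ for losses in $[0,1]$. It also attains the ratio $R(\rho_g)$, when finite, for nonnegative losses. If P ≠ NP, no smaller constant error or ratio is attainable in polynomial time.*

*Proof.* The weights in (3) for $g^*$ are nonnegative and nonincreasing. Hence $\rho_{g^*}$ is a nonnegative combination of the functions $S_k$, so it is convex and symmetric. With (4) and Birkhoff's theorem, this gives

$$\rho_g(Dy)\le\rho_{g^*}(Dy)\le\rho_{g^*}(y).$$

For the converse, let $y$ have length $r$. Repeat its entries to obtain length $N$, and sort them in decreasing order. Let $g_N$ be the least concave majorant of the restriction of $g$ to $\{0,1/N,\dots,1\}$. The grid points where $g_N=g$ divide the entries into consecutive blocks, and $g_N$ is affine on each block.

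Average the entries within each block. The resulting vector $z$ is still sorted. Each block has the same total weight under $g$ and $g_N$, so $\rho_g(z)=\rho_{g_N}(y)$.

The value $g^*(u)$ is the supremum, at $u$, of the chords of $g$. By left continuity, the endpoints of a chord can be approximated from the left by rationals. Consequently, as $N$ runs through the factorials, $g_N(j/r)\to g^*(j/r)$ for each $j$. This proves $\hat\rho_g(y)=\rho_{g^*}(y)$.

By (4), the two displayed suprema are upper bounds for $\Delta(\rho_g)$ and $R(\rho_g)$. Vectors of zeros and ones give the matching lower bounds at rational $u$. Left continuity extends these to all $u$.

Finally, $\rho_g\le\rho_{g_m}\le\rho_{g^*}$ on nonnegative vectors of length $m$. Minimizing $\rho_{g_m}(F(x))$ is a linear program, and its solution has both guarantees. Their optimality follows from Theorem 4.2. □

Thus a concave distortion can be minimized exactly, and every other distortion is NP-hard to approximate within some positive constant. The table gives particular values. In its last row, $\lambda\in(0,1)$ is rational.

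| Criterion | Optimal guarantee | $\Delta$ | $R$ |
|---|---|---|---|
| $\mathrm{VaR}_\beta$ | $\mathrm{CVaR}_\beta$ | $1$ | $\infty$ |
| LOVO, removing a fraction $\beta$ | mean | $\beta$ | $\infty$ |
| Mean trimmed by $\beta$ at both ends | $\mathrm{CVaR}_{1-\beta}$ | $\beta/(1-\beta)$ | $\infty$ |
| $\lambda\,\mathrm{VaR}_\beta+(1-\lambda)\,$mean | $\lambda\,\mathrm{CVaR}_\beta+(1-\lambda)\,$mean | $\lambda$ | $1+\dfrac{\lambda}{(1-\lambda)\beta}$ |

There is a corresponding conclusion for a constraint $\mathrm{VaR}_\beta(F(x))\le c$. Suppose that some point of $\Omega$ has the rational loss distribution $y$. If $\mathrm{CVaR}_\beta(y)\le c$, Linear Programming finds a point that satisfies the constraint. If $\mathrm{VaR}_\beta(y)\le c<\mathrm{CVaR}_\beta(y)$, such a point still exists, but finding one is NP-hard.

### 5.1 Portfolios with a budget constraint alone

The polytope (5) has many constraints. For VaR, these can be moved into the scenarios. We use the following lemma. Four-wise independent combinations of equations serve a related purpose in [10].

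**Lemma 5.1** *Fix $\tau>0$. In time polynomial in $\kappa$, one can construct a list $\mathcal B$ of vectors in $\mathbb Z^\kappa$, with entries bounded in terms of $\tau$, that has the following property. For every $h\in\mathbb R^\kappa$, a fraction at least $1/2-\tau$ of the vectors $b\in\mathcal B$ satisfy $b^Th\ge\|h\|_2/4$.*

*Proof.* We may assume $h\ne0$. Take a sample space of polynomial size for four-wise independent uniform signs $s\in\{-1,1\}^\kappa$ [1]. Then $\mathbb E(s^Th)^2=\|h\|_2^2$ and $\mathbb E(s^Th)^4\le3\|h\|_2^4$. By the Paley–Zygmund inequality, $|s^Th|\ge\|h\|_2/2$ with probability at least $3/16$.

Let $\mathcal B$ list all vectors $\pm\sum_{l=1}^K\theta_ls_l$, where $\theta_l\in[K]$ and each $s_l$ ranges over this sample space. With probability at least $1-(13/16)^K$, some $l$ has $|s_l^Th|\ge\|h\|_2/2$. With all other choices fixed, at most one value of this $\theta_l$ gives $|b^Th|<\|h\|_2/4$. Choose $K$ so that $(13/16)^K+1/K\le2\tau$, and use the symmetry of the leading sign. □

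**Theorem 5.2** *Fix $\beta\in(0,1/2)$, a rational $y\in[0,1]^r$, and $c<\mathrm{CVaR}_\beta(y)$. Let $\Omega=\{x\ge0\mid\sum_ix_i=1\}$. For rational matrices $A$, with entries of either sign and polynomially bounded magnitude, it is NP-hard to distinguish between the following cases:*

*(a) $Ax$ has the distribution of $y$ for some $x\in\Omega$;*

*(b) $\mathrm{VaR}_\beta(Ax)>c$ for every $x\in\Omega$.*

*Proof.* Note that $c<1$. After repeating and sorting the entries of $y$, we may choose $k$ with $k/r>\beta$ such that the mean $\bar z$ of the $k$ largest entries exceeds $c$. Choose a rational $\eta>0$ with $c+2\eta<\bar z$. Let $D$ average these $k$ entries and fix the others.

Put $\tau'=\tau+\tau/\eta^2$, and choose a rational $\tau>0$ so small that

$$(k/r)(1-\tau')>\beta,\qquad(1/2-\tau)(1-\tau')>\beta .$$

Construct (5) and (6) with $\zeta<\tau^2/4$, and set $(p,q)=(|\mathcal U|+|\mathcal V|)\,x$. Take $\mathcal B$ from Lemma 5.1, with $\kappa$ the number of equations in (5). Let $B$ be a positive integer of polynomial size that bounds all the norms $\|b\|_2$. Define

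$$M_j=\frac8\tau\quad(j\le k),\qquad M_j=\frac{32B}{\tau\eta}\quad(j>k).$$

The scenarios are now $(e,j,\omega,b)$, with $b\in\mathcal B$, and their losses are

$$f_{e,j,\omega}(p,q)+M_j\,b^Th(p,q).$$

Since $\sum_ix_i=1$, these are linear forms in $x$ with polynomially bounded coefficients. A complete instance satisfies (a), by Lemma 4.1(i).

Suppose that the instance is sound, and take $x\in\Omega$. Call $b$ *favorable* if $b^Th\ge\|h\|_2/4$. All the numbers $f_{e,j,\omega}$ are nonnegative. If $\|h\|_2>\tau/2$, every scenario with favorable $b$ has loss greater than one, and these scenarios form a fraction greater than $\beta$.

Now suppose that $\|h\|_2\le\tau/2$. By Lemma 4.1(ii) and Markov's inequality, a fraction at least $1-\tau'$ of the triples with $j\le k$ satisfy $f_{e,j,\omega}>c+\eta$. Call these triples *high*. There are two cases.

- If $\|h\|_2\le\tau\eta/(8B)$, the penalty on a high triple is at least $-\eta$, for every $b$. So a fraction at least $(k/r)(1-\tau')$ of all losses exceed $c$.
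- If $\|h\|_2>\tau\eta/(8B)$, consider a favorable $b$. It gives a loss greater than one whenever $j>k$, and a loss greater than $c$ on every high triple. So a fraction at least $(1/2-\tau)(1-\tau')$ of all losses exceed $c$.

In every case, more than a fraction $\beta$ of the losses exceed $c$. This proves (b). □

The entries of $A$ are allowed to grow with the instance. When they lie in a fixed interval, optimization on the simplex can be approached by sparsification; see [9].

## 6 Unconstrained fitting

In model fitting there are usually no inequality constraints, and the threshold changes. Consider

$$\text{Minimize } \Psi(Ax-b),\quad x\in\mathbb R^n,\qquad\text{where}\quad\Psi(z)=\frac1m\sum_{i=1}^m\psi(z_i). \tag{7}$$

We assume that $\psi:\mathbb R\to\mathbb R$ is computable in polynomial time, has Lipschitz constant $L$, and has finite total variation $V$. In particular, it is bounded.

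The main example is $\psi(s)=\min\{s^2,\xi\}$, with $\xi>0$. In that case (7) is least-squares LOVO in which the number of discarded observations is free and each of them costs $\xi$.

Fix a rational vector $y$. Let $S$ be the set of its entries and $\mu$ its distribution. Let $\mathcal P$ be the simplex of distributions on $S$. For $\nu\in\mathcal P$, write $z(\nu)$ for its mean and $\sigma(\nu)$ for its standard deviation. A *splitting* of $\mu$ is a Borel probability measure $\Lambda$ on $\mathcal P$ with barycenter $\mu$. With $G$ a standard normal variable, define

$$\chi(\nu,t)=\mathbb E\,\psi\big(z(\nu)+t\sigma(\nu)G\big),\qquad J(\Lambda,t)=\int\chi(\nu,t)\,d\Lambda(\nu),$$

$$\tilde\Psi(y)=\sup_\Lambda\ \inf_{t\ge0}J(\Lambda,t). \tag{8}$$

The choice $t=0$ corresponds to the averaging in (2). The infimum reflects the freedom to add Gaussian noise of any size.

**Theorem 6.1** *Under these assumptions, the following hold.*

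*(i) If $c>\tilde\Psi(y)$, there are $\delta>0$ and a randomized polynomial-time algorithm with this property. Whenever $W_2(Ax^*-b,y)\le\delta$ for some $x^*$, it finds $x$ with $\Psi(Ax-b)<c$ with probability at least $2/3$.*

*(ii) If $c<\tilde\Psi(y)$, it is NP-hard to distinguish instances in which some residual $Ax-b$ has the distribution of $y$ from instances in which $\Psi(Ax-b)>c$ for every $x\in\mathbb R^n$.*

The two thresholds can differ. Take $y=(0,1)$ and $\psi(s)=\min\{4s^2,1\}$. Then $\hat\Psi(y)=1$, the largest possible cost. However, every splitting gives mass at least $1/3$ to the compact set $\{\nu\mid\nu(1)\le3/4\}$, on which $\chi(\nu,1)<1$. Therefore $\tilde\Psi(y)<1$.

### 6.1 The algorithm

Choose $\eta>0$ with $\tilde\Psi(y)<c-2\eta$. The splittings form a weakly compact set, and $J$ is continuous. Hence there is a finite set $T$ of nonnegative rationals such that

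$$\min_{t\in T}J(\Lambda,t)<c-2\eta\quad\text{for every splitting }\Lambda. \tag{9}$$

Let $\bar t=\max(T\cup\{1\})$, and choose a rational $\delta>0$ with $2L\bar t\delta\le\eta$.

Put $X=\{Ax-b\mid x\in\mathbb R^n\}$. By repeating the observations, we may assume that the length of $y$ divides $m$. If $S$ has one element, it suffices to project the corresponding constant vector onto $X$. We therefore assume $|S|\ge2$.

For a random vector $w$, the quantity $m^{-1}\mathbb E\operatorname{dist}(w,X)^2$ is an affine function of $z=\mathbb Ew$ and $H=\mathbb Eww^T$. Denote this function by $\mathcal Q(z,H)$.

**Algorithm 6.1**

**Step 1.** Minimize $\mathcal Q(z,H)$, within $\delta^2$, over $z$, $H$ and $\nu_1,\dots,\nu_m\in\mathcal P$, subject to

$$\frac1m\sum_i\nu_i=\mu,\qquad z_i=z(\nu_i),\qquad H_{ii}=\sum_{s\in S}s^2\nu_i(s),\qquad H\succeq zz^T .$$

**Step 2.** For each $t\in T$, sample a Gaussian vector $w_t$ with mean $z$ and covariance $t^2(H-zz^T)$. Compute its orthogonal projection $\bar w_t$ onto $X$.

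**Step 3.** Repeat Step 2 a sufficiently large constant number of times. Return $x$ corresponding to the best projection.

*Proof of Theorem 6.1(i).* Step 1 is a semidefinite program with a bounded feasible set. The choice $\nu_i=\mu$, $H=zz^T+\sigma(\mu)^2I$ is strictly feasible. So a feasible solution of the required accuracy can be found in polynomial time.

By hypothesis, some $y'\in S^m$ with distribution $\mu$ satisfies $\operatorname{dist}(y',X)^2\le m\delta^2$. Point masses at its entries, together with $H=y'y'^T$, are feasible. The computed solution therefore has $\mathcal Q\le2\delta^2$.

Let $\Lambda$ be the empirical measure of $\nu_1,\dots,\nu_m$. It is a splitting, and $\mathbb E\Psi(w_t)=J(\Lambda,t)$. If $P$ is the orthogonal projector onto the normal space of $X$, then

$$\mathbb E\|w_t-\bar w_t\|_2^2=\operatorname{dist}(z,X)^2+t^2\operatorname{tr}\big(P(H-zz^T)\big)\le2m\bar t^{\,2}\delta^2 .$$

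By the Lipschitz condition and (9), some $t\in T$ satisfies $\mathbb E\Psi(\bar w_t)<c-\eta$.

Since $\psi$ is bounded, Markov's inequality shows that $\Psi(\bar w_t)<c-\eta/2$ with probability bounded away from zero. Step 3 amplifies this probability. The remaining margin allows sampling and evaluation in finite precision. □

### 6.2 The lower bound

The variables may now be negative and arbitrarily large, so Lemma 4.1 does not apply. We use *Smooth Label Cover* [11], in the form stated in [7].

An instance consists of a regular graph $(\mathcal V,E)$ and maps $\pi_{ev}:\Sigma\to\Gamma$, one for each endpoint $v$ of each edge $e$. A labeling of the vertices by $\Sigma$ satisfies an edge if its two projected labels agree. For every $\zeta>0$ there is $K=K(\zeta)$ such that, for every $\gamma>0$, distinguishing complete from $\zeta$-sound instances is NP-hard. This holds with label sets of constant size and with the following properties.

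- Every preimage $\pi_{ev}^{-1}(b)$ has at most $K$ elements.
- For each vertex $v$ and labels $a\ne a'$, at most a fraction $\gamma$ of the edges at $v$ satisfy $\pi_{ev}(a)=\pi_{ev}(a')$.
- A set containing a fraction $\alpha$ of the vertices spans at least a fraction $\alpha^2/2$ of the edges.

For real vectors $p_v\in\mathbb R^\Sigma$, consider the equations

$$\sum_ap_{va}=1,\qquad\sum_{a\in\pi_{eu}^{-1}(b)}p_{ua}=\sum_{a\in\pi_{ev}^{-1}(b)}p_{va}\quad(e=\{u,v\},\ b\in\Gamma). \tag{10}$$

The next lemma adapts the decoding argument of [7] so that no bound on the norms is needed.

**Lemma 6.1** *Let $0<\tau<1$, $\zeta<\tau^6/64$ and $\gamma=\tau^6/(1024K^4)$. For every solution of (10) on a $\zeta$-sound instance, all vertices except a fraction at most $\tau$ satisfy $\|p_v\|_\infty\le\tau\|p_v\|_2$.*

*Proof.* No $p_v$ is zero. Call $v$ *heavy* if it violates the stated inequality, and suppose that at least a fraction $\tau$ of the vertices are heavy. Define

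$$B_v=\Big\{a\ \Big|\ |p_{va}|\ge\frac{\tau}{4K}\|p_v\|_2\Big\},\qquad C_v=\Big\{a\ \Big|\ |p_{va}|\ge\frac\tau2\|p_v\|_2\Big\}.$$

Then $|B_v|\le16K^2/\tau^2$ and $|C_v|\le4/\tau^2$.

The edges $e$ for which $\pi_{ev}$ fails to be injective on $B_v$, at one endpoint or the other, form a fraction at most $\gamma(16K^2/\tau^2)^2=\tau^2/4$. Thus at least a fraction $\tau^2/4$ of the edges have two heavy endpoints and are injective at both.

Take such an edge $e=\{u,v\}$, with $\|p_u\|_2\ge\|p_v\|_2$. Choose $a$ with $|p_{ua}|>\tau\|p_u\|_2$, and put $b=\pi_{eu}(a)$. The other labels of $u$ that project to $b$ lie outside $B_u$. The common sum in (10) therefore has absolute value at least

$$\tfrac34\tau\|p_u\|_2\ge\tfrac34\tau\|p_v\|_2 .$$

On the side of $v$, labels outside $B_v$ contribute at most $\tau\|p_v\|_2/4$ in absolute value. Hence exactly one label of $B_v$ projects to $b$, and it belongs to $C_v$.

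Label each heavy vertex uniformly at random from its set $C_v$, and label the others arbitrarily. Each edge just considered is satisfied with probability at least $\tau^4/16$. The expected fraction of satisfied edges is at least $\tau^6/64>\zeta$, a contradiction. □

*Proof of Theorem 6.1(ii).* Let $d_K$ denote the largest difference between two distribution functions. Integration by parts gives

$$|\mathbb E\psi(\xi)-\mathbb E\psi(\xi')|\le V\,d_K(\xi,\xi') \tag{11}$$

for real random variables $\xi,\xi'$. Consequently, if $\sigma(\nu)$ and $\sigma(\nu')$ are positive,

$$\sup_{t\ge0}|\chi(\nu,t)-\chi(\nu',t)|\le L|z(\nu)-z(\nu')|+V\,d_K\big(\sigma(\nu)G,\sigma(\nu')G\big). \tag{12}$$

Choose a splitting with $\inf_tJ(\Lambda,t)>c$. We first make it finite and rational.

For small $s>0$, partition $\mathcal P$ into its individual vertices, the set $\{0<\sigma<s\}$, and finitely many pieces of small diameter of the set $\{\sigma\ge s\}$. The mass of $\{0<\sigma<s\}$ tends to zero with $s$. The set $\{\sigma\ge s\}$ is compact, and it is convex because variance is concave. Move the mass of each part to its barycenter. By (12) and the boundedness of $\psi$, the change in $J$ can be made arbitrarily small, uniformly in $t$.

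We now have finitely many laws $\nu_j$, with weights $\lambda_j$. Perturb the entries of the vectors $\lambda_j\nu_j$ to rationals, preserving their zeros and their sum $\mu$. Vertices remain vertices, and (12) applies to the other laws. Repeating laws to make the weights equal, we obtain rational $\nu_1,\dots,\nu_r$ with average $\mu$ and

$$c':=\inf_{t\ge0}\frac1r\sum_{j=1}^r\chi(\nu_j,t)>c .$$

Choose $N$ and lists $\phi_j(1),\dots,\phi_j(N)$ with distributions $\nu_j$. For $(v,j,\omega)\in\mathcal V\times[r]\times[N]^\Sigma$, define the residual

$$f_{v,j,\omega}(p)=\sum_ap_{va}\phi_j(\omega_a).$$

Parametrizing the solutions of (10) by Gaussian elimination gives an instance of (7). If (10) has no solution, the Label Cover instance is not complete. We then output the constant residuals $z(\nu_j)$, whose cost is at least $c'$.

For a complete instance, the indicator vectors of a satisfying labeling give the residual distribution $\mu$.

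For a sound instance, take any solution of (10) and a vertex that is not heavy. Put $t_v=\|p_v\|_2$. For each $j$, the residual is a sum of independent variables, with mean $z(\nu_j)$ and standard deviation $t_v\sigma(\nu_j)$. If $\sigma(\nu_j)=0$, it is constant. Otherwise, the Berry–Esseen theorem bounds its distance $d_K$ from the corresponding normal law by

$$C\,\frac{\sum_a|p_{va}|^3}{\|p_v\|_2^3}\le C\tau,$$

where $C$ depends only on $\nu_1,\dots,\nu_r$.

By (11), the mean cost of the observations belonging to this vertex is at least $c'-CV\tau$. For a heavy vertex it is at least $c'-V$. Lemma 6.1 now shows that the total cost is at least $c'-(C+1)V\tau$. This exceeds $c$ when $\tau$ is small enough. □

## 7 Conclusions

For affine losses on a polytope, under Assumptions A1 and A2 and the hypothesis P ≠ NP, the Schur envelope is the exact limit of polynomial-time guarantees in GOVO. The contrast between CVaR and VaR is a case of a general rule: a criterion can be minimized to any fixed accuracy precisely when averaging the losses never makes it worse. For weighted order statistics, one linear program already gives the best worst-case guarantee. Descent methods started at its solution keep that guarantee, and may of course do much better on particular instances.

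Two questions remain open. Our criteria depend on the distribution alone, so the classification does not cover weights tied to a fixed rank, such as the second largest loss. For unconstrained problems we determined the threshold for averages of a Lipschitz loss of bounded variation, including LOVO with a price for each discarded observation. We have not determined it for unconstrained LOVO with a prescribed number of discarded observations.
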